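# Why Do Diffusion Models Break Rules They Know? A Factor-Four Threshold for Denoisers That Exchange Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Han et al. (2025) found that diffusion models (DMs) respect coarse relations between image features but miss exact ones, and they attributed this to denoising score matching (DSM). Their analysis uses a network whose patches never communicate, so it cannot separate the objective from the architecture. We study denoisers in which each patch sees its own pixels and receives detected features from other patches. The decoders are unrestricted and minimize the population DSM loss, and sampling runs in continuous time.

For every distribution of binary images and every saturating feature detector, we determine, up to ties, which binary images can be generated: each patch acts as if its own pixels counted four times as much as the others. For two bars whose lengths must have ratio $\kappa$, where the second patch reads the detected length of the first, we prove a sharp threshold. If $\kappa>4$, generation is exact. If $\kappa<4$, the probability of meeting the rule within relative tolerance $\delta$ lies between two positive powers of $\delta$, down to the pixel scale. Exact conformity then has vanishing probability as the resolution grows, although the same architecture contains an exact sampler.

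Finally, when all patches exchange hard labels, querying the trained decoders at more than four times the true signal-to-noise ratio removes every rule-violating binary output, for every dataset. No factor below four does so.

## 1 Introduction

DMs often draw each object correctly while getting the relation between objects wrong. Han et al. (2025) documented this for shadows, reflections and size ratios. In their synthetic tasks, coarse rules almost always held, while fine-grained rules failed at a level that more data, longer training and larger models did not reduce.

Their theory gives a constant score error for a two-layer network that processes each patch separately. Such a network generates independent patches under any objective. This leaves three questions open. Does DSM produce violations when the architecture can enforce the rule? Why should precision matter? Can violations be removed without knowing the rule?

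We answer these questions for denoisers that detect features and then compare them. The mechanism is as follows. Training data never violate the rule, so a DSM-optimal decoder must explain any disagreement as a measurement error. Noise that makes the other patch's detector misfire only has to reach the midpoint between two binary shapes. Noise that makes the decoder's own patch look like the other shape has to travel the whole way. Gaussian costs are quadratic, so the first explanation is four times cheaper. Each patch blames the other, and the violation persists. An edge must be placed at every spatial scale, and each scale offers a new chance for this to happen.

Our **key contributions** are the following.

*Structurally*, we characterize, up to ties, the binary images that the DSM optimum generates, for arbitrary binary datasets and saturating detectors (Theorem 4.2). On a two-image dataset, the failure persists when finite-valued detectors are trained as well (Theorem 4.5).

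*Quantitatively*, we prove a threshold at length ratio four and two-sided power laws for two bars with one-way reading. With mutual reading and a ratio between $1/4$ and $4$, a violation of half the full length has probability bounded below at every resolution (Theorem 4.4).

*Methodologically*, we show that classifier-free guidance at any fixed scale leaves the stable violations in place. For hard labels exchanged among all patches, we give a correction that needs no knowledge of the rule and no retraining (Theorem 5.2).

## 2 Related Work

**Rule violations.** Aithal et al. (2024) trace hallucinations to interpolation between modes. Lu et al. (2025) show that early training favors patchwise denoisers when symbols are pairwise independent. Wang et al. (2026) study when rules emerge during training, and Drozdova et al. (2026) observe that samplers fail to leave invalid states in constrained tasks. The failure studied here occurs after perfect training, with decoders that encode the rule exactly.

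**Restricted denoisers.** Kamb and Ganguli (2025) and Hunt et al. (2026) study Bayes denoisers with restricted observations, to explain novelty and memorization. Our model belongs to this family. Chen et al. (2026) bound the number of sampling rounds through cut capacity, whereas our failure survives infinitely many steps. Montanari and Vu (2025) show, assuming information–computation gaps, that near-optimal efficient denoisers can sample incorrectly. Our results need no hardness assumption.

**Ideas from other areas.** Our stable violations resemble trapping sets in iterative decoding (Richardson, 2003), whose effect is aggravated by message saturation (Zhang and Siegel, 2014). Bayesian rejection of a conflicting source goes back to Dawid (1973). The exponent $1/8$ in Lemma B.1 is classical in change-point estimation (Yao, 1987); we prove the uniform version that we need.

## 3 Modeling Inter-Feature Rules via Feature Exchange

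### 3.1 Data and Sampler

An image $x=(x^1,\dots,x^P)$ has patches $x^p\in\{\pm1\}^{n_p}$ and an arbitrary law $\mu$. Its support $\mathcal R$ is the *rule*. Let $\mathcal X_p$ be the set of values that patch $p$ takes in $\mathcal R$, and let $d$ be Hamming distance.

We index noise by the signal-to-noise ratio $t$ and write the noisy image as $Y_t=tx+W_t$, with $W$ a Brownian motion. The usual $\alpha x+\beta\epsilon$ is a rescaling of this, with $t=\alpha^2/\beta^2$. Up to a positive factor, the DSM loss at level $t$ is $\mathbb E\|x-D_t(Y_t)\|^2$. The continuous-time DDPM sampler is
$$dY_t=D_t(Y_t)\,dt+dW_t,\qquad Y_0=0. \tag{1}$$
Its *output* is $\lim_{t\to\infty}Y_t/t$, when this limit exists.

For bounded measurable $D$, Girsanov's theorem gives a unique weak solution, and $Y_t$ has a positive density. Denoisers that agree almost everywhere therefore give the same sampler. If $D_t$ is the exact posterior mean, then (1) has the law of the noisy process, and the output has law $\mu$ (Eldan, 2013; El Alaoui and Montanari, 2022).

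### 3.2 Denoisers That Exchange Features

**Definition 3.1 (Feature exchange).** Patch $q$ has an encoder that produces a message $M^q=E^q_t(Y^q)$. Patch $p$ reads a set $\mathcal N(p)$ of other patches and predicts
$$D^p_t(Y)=F^p_t\big(Y^p,(M^q)_{q\in\mathcal N(p)}\big),$$
where the decoder $F^p_t$ is any bounded measurable function.

The argument $Y^p$ is a skip connection. The choice $\mathcal N(p)=\emptyset$ is the patchwise structure of Han et al. (2025).

Let $h^q_t(m\mid z^q)$ be the probability of message $m$ when the clean patch is $z^q$. For fixed encoders and any positive weighting of noise levels, the DSM minimizer is a conditional expectation. On messages of positive probability, $D^p_t$ is the mean of $z^p$ under the weights
$$\mu(z)\,e^{\langle z^p,Y^p\rangle}\prod_{q\in\mathcal N(p)}h^q_t(M^q\mid z^q),\qquad z\in\mathcal R. \tag{2}$$
Every decoder thus averages over rule-conforming images only.

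**Definition 3.2 (Saturating encoder).** The *margin* of $m\in\mathcal X_q$ is $\min_{z\in\mathcal X_q\setminus\{m\}}\langle m-z,Y^q\rangle$. An encoder is *saturating* if, for some $0\le\chi_t=o(t)$, it sends the symbol $m$ whenever the margin of $m$ exceeds $\chi_t$, and only when that margin is at least $-\chi_t$.

The *label encoder*, which sends the best-fitting patch, is saturating. So is a softmax over $\mathcal X_q$ stored at fixed precision. So is an encoder that sends a label when it is confident and the entire noisy patch otherwise.

This architecture can enforce rules. Suppose $P=2$ and the rule is $x^2=T(x^1)$. Use the label encoder, let $D^1$ be the posterior mean given $Y^1$, and set $D^2=T(M^1)$. Then $Y^1_t/t$ converges to a sample $x^1$ of the correct marginal, and $M^1=x^1$ from some time on. **The output has law exactly $\mu$.** Any failure of (2) on such data is therefore caused by the choice that DSM makes within the class.

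### 3.3 A Synthetic Task with Adjustable Precision

**Definition 3.3 (Two bars).** Fix positive integers $a_1,a_2,R$, and let $\ell$ be uniform on $\{0,\dots,R\}$. Patch $p$ is a row of $R$ cells with $a_p$ pixels each. Its first $\ell$ cells are $+1$ and the rest are $-1$. The rule is that the bar lengths have ratio $\kappa=a_1/a_2$.

A cell is *consistent* if all its pixels, in both patches, converge under $Y_t/t$ to the same value in $\{\pm1\}$. The *rule error* $\Delta$ is the number of inconsistent cells. If the output shows bars of $\ell_1$ and $\ell_2$ cells, then $\Delta=|\ell_1-\ell_2|$.

This task abstracts Tasks C and D of Han et al. (2025), whose shapes have area ratios $2$ and $2.25$. In their theoretical model a patch depends linearly on its feature, so the least-squares feature estimate is sufficient and the effect below does not arise.

## 4 The Failure of DSM from a Theoretical Perspective

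### 4.1 Which Violations Are Generated

**Definition 4.1 (Repair cost).** For $x\in\prod_p\mathcal X_p$ and $z\in\mathcal R$, set
$$C_p(z)=4\,d(z^p,x^p)+\sum_{q\in\mathcal N(p)}d(z^q,x^q).$$
Call $x$ *stable* if, for every $p$, every minimizer of $C_p$ has $z^p=x^p$. Call $x$ *unstable* if, for some $p$, no minimizer has $z^p=x^p$.

**Theorem 4.2.** *Fix any law $\mu$ on binary images, any read sets and any saturating encoders. The DSM minimizer outputs each stable image with positive probability and each unstable image with probability zero.*

Binary images outside $\prod_p\mathcal X_p$ are never output, since $D^p$ lies in the convex hull of $\mathcal X_p$. Only ties among minimizers remain undecided. The exact denoiser weights all patches equally, so all patches agree on the cheapest repairs. Under (2), each patch can prefer a repair made elsewhere.

**Corollary 4.3.** *Let two patches read each other through saturating encoders. Let the rule be $x^2=T(x^1)$, where*
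$$\tfrac14<\frac{d(Tx,Tx')}{d(x,x')}<4\qquad\text{for all distinct }x,x'\in\mathcal X_1.$$
*Then the DSM minimizer outputs every pair in $\mathcal X_1\times\mathcal X_2$ with positive probability.*

Mirror reflection satisfies this hypothesis. On such rules, the DSM optimum excludes no combination of valid patches.

### 4.2 Coarse-Grained Versus Fine-Grained Rules

We now ask how likely the violations are. In the *one-way model*, $\mathcal N(1)=\emptyset$ and $\mathcal N(2)=\{1\}$, so the effect reads the cause. We also allow this model a head start: it uses the exact joint denoiser for $t\le t_0$ and the DSM minimizer afterwards. The choice $t_0=0$ means no head start. Put $w_*=\min(R,1/t_0)$.

**Theorem 4.4.** *Consider two bars with label encoders. The constants $c,C,\gamma,\Gamma>0$ below depend only on $a_1,a_2$.*

*(a) In the one-way model with $\kappa>4$, the output has law exactly $\mu$.*

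*(b) In the one-way model with $\kappa<4$,*
$$c\,(w/w_*)^{\Gamma}\le\mathbb P(\Delta<w)\le C\,(w/w_*)^{\gamma}\qquad(1\le w\le w_*), \tag{3}$$
$$\mathbb P(\Delta>4w)\le C\exp\big(-c\,(t_0w)^{1/6}\big)\qquad(w>0). \tag{4}$$

*(c) If the patches read each other, there is no head start, and $1/4<\kappa<4$, then $\mathbb P(\Delta\ge R/2)\ge c$ for every $R$.*

With $t_0=0$ and $\kappa<4$, the exact rule holds with probability at most $CR^{-\gamma}$. This probability jumps to one when $\kappa$ exceeds four.

With $t_0>0$, part (b) separates the two levels of granularity. Rules with tolerance well above $1/t_0$ hold with high probability, and rules with tolerance well below $w_*$ fail with high probability. Even a perfect score at high noise secures only the coarse rule.

The upper bound in (3) is the main technical step. The sampler leaves the training distribution, so bounds on the training loss do not control it. We show that, whatever its current state, each scale offers a fixed chance of an irreversible error.

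### 4.3 Training the Encoder

On the smallest mirror rule, we can drop the saturation assumption and let DSM choose the encoders.

**Theorem 4.5.** *Let $x$ be uniform on $\{(1,1),(-1,-1)\}$, with one pixel per patch and mutual reading. Fix any $k\ge2$. Take any measurable family that minimizes the DSM loss at each $t$, jointly over all $k$-valued encoders and all decoders. Its sampler outputs $(1,-1)$ with positive probability.*

By Section 3.2, one bit suffices to sample this distribution exactly. The global DSM optimum fails for every finite number of bits.

## 5 Mitigation Strategy with a Relabeled Noise Level

### 5.1 Guidance and Relabeling

Let $D^{\rm own}$ be the patchwise DSM minimizer. The classifier-free form of guidance (Ho and Salimans, 2022) amplifies the effect of the messages by using $D+\beta(D-D^{\rm own})$.

**Proposition 5.1.** *In the setting of Theorem 4.2, for every fixed $\beta$, the guided sampler outputs every stable image with positive probability.*

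Near a stable violation both denoisers agree, so there is nothing to amplify. The correction has to act on the weights in (2). In those weights, the time argument enters only through $h_t$. For label encoders, we therefore replace $F^p_t$ by $F^p_{\omega t}$ and keep its inputs $Y^p$ and $M^q$ unchanged. We call this *$\omega$-relabeling*.

The same idea gives a corrector for an image $x\in\prod_p\mathcal X_p$. Fix $T>0$. A *move at $p$* runs
$$dY_s=F^p_{\omega T}\big(Y_s,(x^q)_{q\ne p}\big)\,ds+dW_s,\qquad Y_0=Tx^p,$$
and replaces $x^p$ by $\lim Y_s/s$. A *sweep* makes one move at each patch.

**Theorem 5.2.** *Let all patches read all others through label encoders, with DSM-optimal decoders.*

*(a) If $\omega>4$, then for every $\mu$ the binary images that the relabeled sampler outputs with positive probability are exactly those in $\mathcal R$.*

*(b) If $\omega>4$, then with probability tending to one as $T\to\infty$, $\sum_pn_p$ sweeps turn any $x\in\prod_p\mathcal X_p$ into an element of $\mathcal R$, and leave $x$ unchanged if $x\in\mathcal R$.*

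*(c) If $0<\omega<4$, the relabeled sampler outputs violations with positive probability for every two-patch mirror rule with at least two images.*

*In the one-way two-bar model, relabeling with $\omega\kappa>4$ gives output law exactly $\mu$.*

### 5.2 Discussion of Limitations

Our results concern exact population minimizers, including their values on inputs that are rare in training. We make no claim about near-minimizers or about particular trained networks. Networks that pass unsaturated evidence between patches are outside the model, and so is guidance by a classifier on raw pixels.

The probabilities in Theorems 4.2 and 4.5 can be small. The power law is proved only for one-way reading, and the case $\kappa=4$ is open. Theorem 5.2(a) does not assert that the sampler converges to a binary image, which is why we also give the corrector. Outside the two-bar model, we prove that the correction restores the rule, but not that it restores the data law.

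## 6 Conclusion

A denoiser can encode a rule exactly, belong to a class that contains a perfect sampler, minimize the DSM loss, and still violate the rule. For binary images and saturating features, the cause is a universal discount of four on evidence from other patches. For sharp edges with one-way reading, errors accumulate across scales and make exact conformity vanish with resolution. The same constant determines how strong a rule-agnostic correction must be.

## A Proofs for Finite Datasets

**Lemma A.1.** *Let $D$ be bounded and measurable. Suppose that, for some $\rho>0$, $\sup_{\|Y/t-x\|\le\rho}\|D_t(Y)-x\|\to0$. Then (1) outputs $x$ with positive probability.*

*Proof.* Choose $T$ so large that the supremum is at most $\rho/4$ for $t\ge T$, and so that the event
$$\|W_t-W_T\|\le\rho t/4\quad\text{for all }t\ge T$$
has positive probability. Independently, $\|Y_T-Tx\|\le\rho T/4$ has positive probability. On both events, $\|Y_t-tx\|\le\rho t/2$ until $Y_t/t$ leaves the $\rho$-ball, so it never leaves. Then $D_t(Y_t)\to x$, and $W_t/t\to0$ gives the claim. ∎

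**Proof of Theorem 4.2.** For a saturating encoder and $m,z\in\mathcal X_q$, we claim that
$$h_t^q(m\mid z)=\exp\big(-t\,d(m,z)/2+o(t)\big). \tag{5}$$
Write $d=d(m,z)$. Sending $m$ requires $\langle m-z,Y^q\rangle\ge-\chi_t$. This variable is $N(-2td,4td)$, which gives the upper bound. Conversely, $m$ is sent if $m_iY^q_i>\chi_t$ for every pixel $i$. These events are independent. Each has probability $1-o(1)$ if $m_i=z_i$, and $e^{-t/2+o(t)}$ otherwise. This proves (5).

Let $\|Y/t-x\|\le\rho\le1/2$. The margin of each $x^q$ is at least $t$, so $M^q=x^q$ for large $t$. Since $\langle z^p,x^p\rangle=n_p-2d(z^p,x^p)$, the weight (2) equals
$$\mu(z)\exp\big(tn_p-tC_p(z)/2+O(\rho t)+o(t)\big). \tag{6}$$
For small $\rho$, the normalized weights concentrate on the minimizers of $C_p$, uniformly on the ball. If $x$ is stable, Lemma A.1 applies.

If $x$ is unstable, then for some $p$ we have $\langle x^p,D^p_t\rangle\le n_p-1$ on the ball for all large $t$. But $Y_t/t\to x$ would force the time average of $\langle x^p,D^p_t\rangle$ to tend to $n_p$, which is impossible. ∎

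**Proof of Corollary 4.3.** Consider the image $(x,Tx')$. For $z\ne x'$,
$$C_2(z,Tz)=4d(Tz,Tx')+d(z,x)>d(z,x')+d(z,x)\ge d(x',x)=C_2(x',Tx').$$
The argument for patch 1 is symmetric, so the image is stable. ∎

**Proof of Proposition 5.1.** Every image in $\prod_p\mathcal X_p$ is stable for empty read sets. Near a stable $x$, both $D$ and $D^{\rm own}$ therefore tend uniformly to $x$. Apply Lemma A.1. ∎

**Proof of Theorem 4.5.** Discard messages of probability zero. The decoder of patch 2 is $\tanh(Y^2+\lambda_m)$, where $e^{2\lambda_m}=h_t(m\mid1)/h_t(m\mid-1)$. We show that $\limsup_t\max_m\lambda_m/t<1$.

Suppose not. Along a subsequence there are a nonempty set $G$ of messages with $\lambda_m\ge t-o(t)$, and an $\varepsilon\in(0,1)$ such that $\lambda_m\le(1-\varepsilon)t$ for all other messages. By optimality, at almost every $Y^1=y$ the encoder sends a message that minimizes the conditional loss of patch 2.

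Let $y\ge(1-\varepsilon/2)t$. The posterior probability of $-1$ is at most $e^{-2y}$. Also $(1-\tanh v)^2\le e^{-2v}$ and $\mathbb E[e^{-2Y^2}\mid x^2=1]=1$. A message in $G$ thus has conditional loss at most
$$e^{-2\lambda_m}+4e^{-2y}\le e^{-(2-\varepsilon)t+o(t)}.$$
Any other message has conditional loss at least
$$\tfrac12\,\mathbb P(Y^2+\lambda_m\le0\mid x^2=1)\ge e^{-(2-\varepsilon)^2t/2-o(t)},$$
which is larger. So almost every such $y$ is mapped into $G$, and
$$h_t(G\mid-1)\ge e^{-(2-\varepsilon/2)^2t/2-o(t)}.$$
This contradicts $h_t(G\mid-1)\le\max_{m\in G}e^{-2\lambda_m}\le e^{-2t+o(t)}$.

By symmetry, there is $\rho>0$ such that all $|\lambda_m|\le(1-2\rho)t$, for both patches and all large $t$. Lemma A.1 then applies at $(1,-1)$. ∎

**Proof of Theorem 5.2.** Under relabeling, (6) and Theorem 4.2 hold with the cost
$$C_p(z)=4d_p(z)+\omega\sum_{q\ne p}d_q(z),\qquad d_q(z)=d(z^q,x^q).$$
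Let $V=d(x,\mathcal R)$, attained at $z_*$.

(a) Elements of $\mathcal R$ are stable. If $V>0$, choose $p$ with $d_p(z_*)>0$. Every $z$ with $z^p=x^p$ has $C_p(z)\ge\omega V>C_p(z_*)$, so $x$ is unstable.

(b) A move is the exact sampler (1) for the law of $z^p$ under the weights (2), taken with $Y^p=Tx^p$ and $h_{\omega T}$. By (6), with probability tending to one it returns $z^p$ for some minimizer $z$ of $C_p$. The new distance to $\mathcal R$ is then at most
$$\sum_{q\ne p}d_q(z)\le V-(1-4/\omega)\,d_p(z_*)-(4/\omega)\,d_p(z).$$
So $V$ never increases. If $V$ is constant during a sweep, no patch changes and $d_p(z_*)=0$ for all $p$, which means $V=0$. If $V=0$, no move changes $x$. Since $V$ is an integer at most $\sum_pn_p$, the claim follows.

(c) A mirror rule preserves $d$, and $4d(z,x')+\omega d(z,x)>\omega d(x,x')$ for $z\ne x'$. Every mismatched pair is therefore stable.

The final assertion is proved in Section B.4. ∎

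## B Proof of Theorem 4.4

Constants $c,C$ may change between lines and depend only on $a_1,a_2$.

### B.1 The Likelihood of a Label

Identify bars with their lengths in cells.

**Lemma B.1.** *Let $s=4a_qt$. Uniformly in $R,t,k,m$,*
$$\Big|\log\frac{h^q_t(m\mid k)}{h^q_t(m\mid m)}+\frac{s|k-m|}{8}\Big|\le C\big(1+\sqrt{s|k-m|}\big).$$

*Proof.* By symmetry, take $k=m+n$ with $1\le n\le N:=R-m$. Given length $k$, the process $S_j=\langle x^q(m+j)-x^q(m),Y^q\rangle$ is a Gaussian walk with step variance $s$. Its steps have mean $s/2$ up to step $n$ and mean $-s/2$ afterwards.

Put $A_j=\{S_1,\dots,S_j\le0\}$, and let $g(n)$ be the probability of $A_N$. The condition that $m$ beats all shorter lengths is independent of this walk, and its probability does not depend on $n\ge0$. So the ratio in the lemma is $g(n)/g(0)$. The function $g$ is nonincreasing.

Write $\mathbb P_0,\mathbb P_\pm$ for walks with constant step mean $0,\pm s/2$. Set $n_0=\lceil1/s\rceil$ and $A_j'=A_j\cap\{S_j\le-1\}$. We use four facts.

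1. By Sparre Andersen's theorem, $u_j:=\mathbb P_0(A_j)=\binom{2j}j4^{-j}\asymp j^{-1/2}$.
2. By Harris's inequality for decreasing events, $\mathbb P_0(A_j')\ge cu_j$ for $j\ge n_0$.
3. By optional stopping at the first positive value, $\mathbb E_0[-S_j;A_j]\le\sqrt s$. Indeed, a Gaussian step has mean overshoot at most $\sqrt s$ over any nonnegative level.
4. Under $\mathbb P_-$, $e^{S_j}$ is a martingale. So a walk started at or below $-1$ stays nonpositive forever with probability at least $1-1/e$.

The density of $\mathbb P_+$ with respect to $\mathbb P_0$ on $j$ steps is $e^{S_j/2-sj/8}$. Hence $g(n)\le u_ne^{-sn/8}$. Facts 2 and 4 give $g(0)\ge cu_{n_0}$, since negative drift only helps. This proves the upper bound for $n\ge n_0$. For $n<n_0$, use $g(n)\le g(0)$ and $sn<1$.

Jensen's inequality and facts 1–3 give
$$\mathbb P_+(A_j)\ge cu_je^{-sj/8-C\sqrt{sj}},$$
and the same bound for $A_j'$ when $j\ge n_0$. With fact 4, we get $g(n)\ge cu_ne^{-sn/8-C\sqrt{sn}}$ for all $n\ge n_1:=\min(n_0,N)$.

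Next, $g(0)\le\mathbb P_-(A_{n_1})\le Cu_{n_1}$. This is trivial for $s\ge1$. For $s<1$ we have $sn_1\le2$, and we use $\mathbb P_-(A_j)\mathbb P_+(A_j)\le u_j^2$. That inequality holds because the Gaussian measure of a translated convex set is log-concave in the translation (Prékopa's theorem).

Since $u_n/u_{n_1}\ge c(1+sn)^{-1/2}$, the lower bound follows for $n\ge n_1$. For $n<n_1$, use $g(n)\ge g(n_1)$ and $sn_1\le2$. ∎

### B.2 The Dynamics of a Bar

We realize the one-way sampler as follows. Draw $\ell_1$ uniformly and set $Y^1_t=tx^1(\ell_1)+W^1_t$. Draw $\ell_0$ from the posterior given $Y^1_{t_0}$. With an independent Brownian motion $W^2$, set $Y^2_t=tx^2(\ell_0)+W^2_t$ up to time $t_0$. Afterwards, solve the equation for $Y^2$ driven by $W^2$. Its drift is Lipschitz in $Y^2$, so the solution is adapted. This process has the law of the sampler.

Use time $\tau=4a_2t$ and put $r=\kappa/8$. Measure lengths $j$ and cells $i$ relative to $\ell_1$, so that cell $i$ is on when $j\ge i$. Let $m_\tau$ be the label sent by patch 1. Let $\nu_\tau(j)\propto e^{H_\tau(j)}$ be the weights (2) of patch 2. During the head start, let $\nu_\tau$ be the point mass at $\ell_0-\ell_1$. Define
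$$I_\tau(i)=\frac1\tau\int_0^\tau\nu_\sigma(j\ge i)\,d\sigma.$$
This is nonincreasing in $i$. Each pixel in cell $i$ of patch 2 satisfies $Y_t/t=2I_\tau(i)-1+o(1)$.

After the head start, for $j<k$,
$$H_\tau(j)-H_\tau(k)=\tau\sum_{j<i\le k}\big(\tfrac12-I_\tau(i)\big)+B_\tau(j)-B_\tau(k)+\log\frac{h(m_\tau\mid j)}{h(m_\tau\mid k)}. \tag{7}$$
Here $B_\tau(0)=0$, and the differences $B_\tau(i)-B_\tau(i-1)$ are independent standard Brownian motions in $\tau$. The label $m_\tau$ maximizes $-\kappa\tau|j|/2+\sqrt\kappa\,B'_\tau(j)$, where $B'$ is an independent copy of $B$.

The next two lemmas are deterministic. In both, $0<\eta\le1$, $w>0$, and $u$ is an integer at most the largest length. Write
$$\mathcal E_\tau(j,k)=\big(\tau(w+k-j)\big)^{3/4}.$$

**Lemma B.2.** *Let $Z\le\tau w$ be sufficiently large in terms of $\eta$, and put $e=\lfloor wZ^{-1/8}\rfloor$. Suppose that*
$$H_\tau(j)-H_\tau(k)\le-\eta\tau(k-j)+\mathcal E_\tau(j,k)$$
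*for all lengths $j<k$ with $u-e\le k\le u$. Then $\nu_\tau(j<u-2e)\le2\exp(-\eta Z^{7/8}/2)$.*

*Proof.* If no length is below $u-2e$, there is nothing to prove. Otherwise, take $j<u-2e$ and $k\in[u-e,u]$. Then $k-j\ge e+1\ge wZ^{-1/8}$, so $\tau(k-j)\ge Z^{7/8}$ and
$$\mathcal E_\tau(j,k)\le2Z^{-1/8}\tau(k-j)\le\eta\tau(k-j)/2.$$
Put $y=\eta\tau/2$. One of the $e+1$ values of $k$ has mass at most $1/(e+1)$. The mass below $u-2e$ is therefore at most
$$\frac1{e+1}\sum_{i\ge e+1}\exp(-yi)\le\Big(1+\frac1{y(e+1)}\Big)\exp\big(-y(e+1)\big).$$
Finally, $y(e+1)\ge\eta Z^{7/8}/2\ge1$. ∎

**Lemma B.3 (Locking).** *Let $\theta\in\mathbb R$, and let $\tau_*w$ be sufficiently large in terms of $\eta$. Suppose that for all $\tau\ge\tau_*$ and all lengths $j<k$ with $u-w\le k\le u$,*
$$H_\tau(j)-H_\tau(k)\le\tau\sum_{j<i\le k}\big(\tfrac12+\theta-I_\tau(i)\big)+\mathcal E_\tau(j,k).$$
*If $I_{\tau_*}(u)\ge\frac12+\theta+2\eta$, then $I_\tau(u-\lfloor w\rfloor)\ge\frac12+\theta+\eta$ for all $\tau\ge\tau_*$, and $I_\tau(u-\lfloor w\rfloor)\to1$.*

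*Proof.* Set
$$\tau_n=(1+\eta/2)^n\tau_*,\quad Z_n=\tau_nw,\quad e_n=\lfloor wZ_n^{-1/8}\rfloor,\quad\varepsilon_n=2\exp(-\eta Z_n^{7/8}/2).$$
Let $u_0=u$ and $u_{n+1}=u_n-2e_n$. For large $Z_0$, we have $\sum2e_n\le\lfloor w\rfloor$ and $\sum\varepsilon_n\le\eta/2$.

We prove by induction that $I_{\tau_n}(u_n)\ge I_{\tau_*}(u)-\sum_{b<n}\varepsilon_b$. Given this bound for $n$, every $\tau\in[\tau_n,\tau_{n+1}]$ and $i\le u_n$ satisfy
$$I_\tau(i)\ge I_{\tau_n}(u_n)-\eta/2\ge\tfrac12+\theta+\eta.$$
Lemma B.2 then gives $\nu_\tau(j\ge u_{n+1})\ge1-\varepsilon_n$ throughout that interval. Averaging over time gives the bound for $n+1$.

Both conclusions follow, because $u_n\ge u-\lfloor w\rfloor$ and $\varepsilon_n\to0$. ∎

### B.3 Controlling the Noise

Let $\psi(v)=\max(v^{1/3},v^{2/3})$ and $\|f\|_\tau=\sup_{j\ne0}|f(j)|/\psi(\tau|j|)$. Then $\|f\|_{2\tau}\le2^{-1/3}\|f\|_\tau$.

Fix $\tau_*>0$. For $b\in\mathbb Z$, *block $b$* is the interval $[T_b,2T_b]$ with $T_b=2^b\tau_*$. Let $\xi_b$ be the supremum over this block of
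$$\max\big(\|B_\tau-B_{T_b}\|_{T_b},\ \|B'_\tau-B'_{T_b}\|_{T_b}\big).$$
The $\xi_b$ are independent, and
$$\mathbb P(\xi_b>y)\le C\exp(-cy^2) \tag{8}$$
uniformly in $b,\tau_*,R,\ell_1$. To see this, apply Lévy's maximal inequality first in $j$ and then in $\tau$. With $v=2^aT_b$, the range $2^a\le|j|<2^{a+1}$ contributes more than $y$ with probability at most $C\exp(-y^2\max(v^{1/3},v^{-1/3})/4)$. Summing over $a$ gives (8).

For $K\ge1$, call the noise *$K$-calm at $\tau_*$* if $\xi_b\le K2^{|b|/24}$ for all $b$. This fails with probability at most $C\exp(-cK^2)$. When it holds, summing over blocks gives
$$\max(\|B_\tau\|_\tau,\|B'_\tau\|_\tau)\le N_\tau:=6K(\tau/\tau_*)^{1/24}\qquad(\tau\ge\tau_*).$$
The label beats $j=0$, so $\kappa\tau|m_\tau|/2\le\sqrt\kappa\,N_\tau\psi(\tau|m_\tau|)$. Hence
$$\tau|m_\tau|\le CN_\tau^3. \tag{9}$$
Taking $\tau_*=\tau$ and integrating over $K$ shows that $\mathbb E|m_\tau|\le C/\tau$.

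Now let $j<k$ with $|k|\le8w$, and assume $\tau_*w\ge(C_0K)^{12}$ for a large constant $C_0$. By Lemma B.1 and (9), the last three terms of (7) total at most
$$r\tau(|k|-|j|)+CN_\tau\big(\tau(w+k-j)\big)^{2/3}+CN_\tau^3.$$
Moreover, $N_\tau\le(6/C_0)(\tau w)^{1/12}$. On the calm event, for all $\tau\ge\tau_*$ after the head start, we therefore have
$$H_\tau(j)-H_\tau(k)\le\tau\sum_{j<i\le k}\big(\tfrac12-I_\tau(i)\big)+r\tau(|k|-|j|)+\mathcal E_\tau(j,k). \tag{10}$$
This is the hypothesis of Lemma B.3 with $\theta=r$ in general, and with $\theta=-r$ when $k\le0$. The whole argument is symmetric under $j\mapsto-j$.

### B.4 Part (a)

Almost surely $m_\tau=0$ for all large $\tau$. By (7) and Lemma B.1,
$$H_\tau(j)-H_\tau(0)\le(\tfrac12-r)\tau|j|+o(\tau).$$
If $r>1/2$, then $\nu_\tau$ converges to the point mass at $0$. Both bars converge to length $\ell_1$, which is uniform.

Relabeling replaces $r$ by $\omega r$ in this calculation. That proves the last assertion of Theorem 5.2. ∎

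### B.5 Part (b)

Here $r<1/2$. Set $\eta=\min(r,\frac12-r)/4$ and $\Lambda=4/\eta$.

**The coarse bound (4).** Take $\tau_*=4a_2t_0$ and $Z=\tau_*w$. We may assume that $Z$ is large. With $K=Z^{1/12}/C_0$, the noise is calm except with probability $C\exp(-cZ^{1/6})$.

On that event, (9) puts the label at time $\tau_*$ within $w/2$ of $\ell_1$. The label has the same joint law with $\ell_0$ as with $\ell_1$. So $|\ell_0-\ell_1|\le w$ outside an event of the same order of probability.

Then $I_{\tau_*}(-\lfloor w\rfloor)=1$. Lemma B.3 with $\theta=-r$ gives $I_\tau(-2\lfloor w\rfloor)\to1$. Together with its mirror image, this gives $\Delta\le4\lfloor w\rfloor$.

**The lower bound in (3).** Let $t_1=C_1/w\ge t_0$, with $C_1$ a large constant. By (4), the sampler with head start $t_1$ has $\Delta<w$ with probability at least $1/2$.

Its drift differs from ours only on $[t_0,t_1]$, where it follows the true noisy process. By Girsanov's theorem, its relative entropy with respect to our sampler is at most half our DSM loss integrated over that interval. Our decoders are optimal, so this loss is at most the loss of predicting both bars from the label. The relative entropy is therefore at most
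$$C\int_{t_0}^{t_1}\min(R,1/t)\,dt\le C\big(1+\log(w_*/w)\big).$$
If an event has probability at least $1/2$ under $\mathbb Q$, then its probability under $\mathbb P$ is at least $\exp(-2\,\mathrm{KL}(\mathbb Q\|\mathbb P)-2\log2)$. This proves the bound.

**The upper bound in (3): one scale.** Let $w$ be an integer. Assume that all lengths in $[-3w,3w]$ exist and that $\tau_*=A/w$ lies after the head start. Here $A$ is a constant, large in terms of $K$, $\eta$ and $a_2$.

Suppose first that $I_{\tau_*}(0)\ge1/2$. A *push* adds drift $\Lambda$ to each Brownian motion $B(i)-B(i-1)$ with $-3w<i\le3w$, during $[\tau_*,2\tau_*]$. We claim that, if the noise is a push plus $K$-calm noise, then $\Delta\ge w$.

The push adds a nonpositive term to the right side of (10), so Lemma B.3 remains available. With $u=0$ and $\theta=-r$, it gives
$$I_\tau(-w)\ge\tfrac12-r+\eta\qquad(\tau\ge\tau_*). \tag{11}$$

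Now let $2\tau_*\le\tau\le\Lambda\tau_*/2$ and $k\in[2w,3w]$. Write the right side of (10), including the push, as $\tau\sum_{j<i\le k}c_i+\mathcal E_\tau(j,k)$. For $i\le-w$, (11) gives $c_i\le\frac12-I_\tau(i)-r\le-\eta$. For $-w<i\le3w$,
$$c_i\le\tfrac12+r-\Lambda\tau_*/\tau\le-1.$$
Lemma B.2 with $u=3w$ and $Z=A$ gives $\nu_\tau(j\ge2w)\ge1-\eta$. Consequently,
$$I_{\Lambda\tau_*/2}(2w)\ge(1-4/\Lambda)(1-\eta)\ge\tfrac12+r+2\eta.$$
Apply Lemma B.3 from this time, with $u=2w$ and $\theta=r$. It gives $I_\tau(w)\to1$. Cells $1,\dots,w$ end on in patch 2 and off in patch 1, which proves the claim.

If $I_{\tau_*}(0)<1/2$, the mirror argument applies with the opposite push. In either case, the direction is determined before the block begins.

**The upper bound in (3): many scales.** Use the blocks $[A2^b,A2^{b+1}]$, and associate the width $2^{-b}$ with block $b$. The *candidates* are the multiples $n$ of an integer $J$, chosen below, that satisfy
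$$w\le2^{-n}\le\sqrt{ww_*}.$$
Their number is $Q\ge\log_2(w_*/w)/(2J)-1$. All candidate blocks lie after the head start, because $A\ge4a_2$. Except with probability $C\sqrt{w/w_*}$, the length $\ell_1$ is at least $3\sqrt{ww_*}$ from both ends. Condition on such an $\ell_1$.

Call a candidate *pushed* if subtracting the push of its width and direction leaves a block with $\xi_n\le K$. Say that block $b\ne n$ *spoils* $n$ if $\xi_b>K2^{|b-n|/24}$. By the claim, one pushed and unspoiled candidate forces $\Delta\ge w$.

Multiplying a block's increments by a sign determined earlier changes neither their law nor $\xi_b$. So the pairs consisting of $\xi_b$ and the indicator that $b$ is pushed are independent across blocks.

For large $K$, the symmetric event $\{\xi_n\le K\}$ has probability at least $1/2$. A push has squared Cameron–Martin norm $6\Lambda^2A$. By the Cameron–Martin formula and symmetry, each candidate is pushed with probability at least $p=\frac12\exp(-3\Lambda^2A)$.

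Put $\rho_b=24\log_2(\xi_b/K)$. Block $b$ spoils $X_b\le2\max(\rho_b,0)$ candidates. Consider any set of blocks, each at distance at least $d_0$ from every candidate other than itself. Independence and $e^x-1\le xe^x$ give
$$\mathbb E\exp\Big(\sum_bX_b\Big)\le\exp\big(Q\,\varepsilon(K,d_0)\big),\qquad\varepsilon(K,d_0)=2\sum_{i\ge d_0}\sup_b\mathbb E\big[\exp(2\rho_b);\rho_b>i\big].$$
By (8), $\varepsilon(K,d_0)$ tends to zero as $K\to\infty$ or $d_0\to\infty$, uniformly in $A$. Choose $K$ so that $\varepsilon(K,1)\le1/4$. Then choose $A$, which fixes $p$. Then choose $J$ so that $\varepsilon(K,J)\le p/8$.

Three estimates complete the proof.

1. Except with probability $\exp(-Q/4)$, the noncandidate blocks leave at least $Q/2$ candidates unspoiled.
2. Given those blocks, Chernoff's bound shows that at least $pQ/4$ of these candidates are pushed, except with probability $\exp(-pQ/16)$.
3. Except with probability $\exp(-pQ/8)$, candidate blocks spoil fewer than $pQ/4$ candidates.

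A pushed and unspoiled candidate therefore exists with probability at least $1-3\exp(-pQ/16)$. Hence $\mathbb P(\Delta<w)\le C(w/w_*)^\gamma$. ∎

### B.6 Part (c)

For patch $p$, with $q$ the other patch, use time $\tau=4a_pt$ and slope $r_p=a_q/(8a_p)<1/2$. Put $w=R/8$, $\eta=(\frac12-\max_pr_p)/4$ and $\Lambda=4/\eta$. Measure the lengths of patch 2 from the left end and those of patch 1 from the right end.

Identity (7) holds for each patch, with $B$ built from its driving Brownian motion. Whatever label the patch receives, Lemma B.1 bounds the last term of (7) by
$$r_p\tau(k-j)+C(1+\sqrt{\tau R}).$$
On the calm event, (10) thus holds with $r_p\tau(k-j)$ in place of $r\tau(|k|-|j|)$.

Take $t_*=A/R$ with $A$ a large constant. During $[t_*,2t_*]$, push all $R$ cells of each patch with drift $\Lambda$ in its own orientation. The squared Cameron–Martin norm is bounded independently of $R$. So, with probability at least $c$, the noise is this push plus $K$-calm noise.

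On that event, every coefficient $c_i$ is at most $-1$ for $2\tau_*\le\tau\le\Lambda\tau_*/2$. Lemma B.2 with $u=R$ gives
$$I_{\Lambda\tau_*/2}(R-\lfloor w\rfloor)\ge1-2\eta\ge\tfrac12+r_p+2\eta.$$
Lemma B.3 with $\theta=r_p$ then gives $I_\tau(R-2\lfloor w\rfloor)\to1$ for both patches, each in its own orientation.

In the original coordinates, patch 2 ends with its first $R-2\lfloor w\rfloor$ cells on, and patch 1 ends with all cells after the first $2\lfloor w\rfloor$ off. Hence $\Delta\ge R-4\lfloor w\rfloor\ge R/2$. ∎
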